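# Probabilistic bounded reachability for hybrid systems: a counterexample and a short proof of a corrected enclosure theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Shmarov and Zuliani on hybrid systems with random and nondeterministic parameters. It states that the probabilities of reaching an unsafe region in $k$ steps can be enclosed algorithmically, and to any precision $\epsilon$ when nondeterministic parameters are absent. The theorem cannot be proved at full strength, because the precision claim is false: a system with one mode and one uniform parameter can have a noncomputable reachability probability. We give a short proof of a corrected statement for systems with computable flows, guards, resets and densities. Our enclosures are always sound. They converge to the least and greatest reachability probabilities if the system is *regular*, which roughly means that merely touching a guard or the unsafe region has probability zero. For systems without nondeterministic parameters, regular or not, we also obtain precision $\epsilon$ after relaxing the guards and the unsafe region by an amount that the algorithm chooses below any prescribed $\delta>0$. The proof rests on the intermediate value theorem and monotone convergence.

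## 1 Introduction

Software that controls a vehicle or a medical device acts on a process that evolves in continuous time. Hybrid systems describe such combinations by alternating continuous flows with discrete jumps. The basic safety question is whether an unsafe state can be reached. When some parameters of the model are random, one asks for the probability of that event. When others are only known to lie in a range, one asks for an interval containing all the resulting probabilities. We consider the *bounded* problem, in which the number of jumps is fixed and each flow has bounded duration.

Shmarov and Zuliani [10, Theorem 12] state that such an interval can be computed, and that its length can be prescribed if no parameter is nondeterministic. Their argument refines a partition of the parameter space by querying a $\delta$-complete solver on two formulae, one for reaching the unsafe region and one for avoiding it. It also uses a validated Simpson rule, an error estimate for products of integrals, a truncation of the tails, and a separate algorithm for discrete parameters.

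We do not prove their theorem as stated, since it is false. We prove a corrected version, replacing all of the above by a single continuous function. Its sign, when nonzero, tells whether the unsafe region is reached.

Our contributions are the following:

- we refute the precision claim, already for one continuous random parameter (Proposition 1);
- we give a short proof of the enclosure claim for systems with computable data, and of the precision claim for those that are regular (Theorem 1);
- for systems without nondeterministic parameters, we remove the regularity hypothesis at the price of an arbitrarily small relaxation chosen by the algorithm (Theorem 2);
- for systems with neither equality constraints nor nondeterministic parameters, we show that no sound method that only evaluates the constraints approximately can improve on the limit of our enclosures (Proposition 5).

**Related Work.** The approach of [10] is developed further in [11] and in Shmarov's thesis [9]. As we recall it, the thesis makes the precision guarantee depend on robustness of the formulae. We have not checked this against its text, and we claim no priority for the observation that some such hypothesis is needed. Bouyer et al. [2] prove that approximating reachability probabilities of stochastic hybrid systems is undecidable when the number of steps is unbounded. Our counterexample uses no jumps, and adapts Specker's construction of a noncomputable real [12].

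The ingredients of our proof are known. Gao, Avigad and Clarke [5, Lemma 6.4] turn a bounded formula into a computable function by means of minima and maxima. Lasserre [8] approximates quantified sets in volume, assuming that a value function has a null zero set. Hoyrup and Rojas [6] show that the measure of an effectively open set can be approximated from below, and Proposition 2 is a parametrised form of that fact. Shifting a threshold to avoid boundary mass, as in Theorem 2, is the idea behind the construction of almost decidable sets [4, 6]. We prove what we need of these results directly.

Equality guards need special care. The robust logic of Abou El Wafa and Platzer [1] excludes equality tests from its strict programs. Franek, Ratschan and Zgliczynski [3] certify solutions of equations by the topological degree, which in one dimension is a change of sign, and check the remaining inequalities on the whole enclosing region. We build this one-dimensional test into the translation of [5], one jump at a time. This combination is what makes a second formula unnecessary.

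## 2 Probabilistic Bounded Reachability

A *box* is a product of closed intervals with rational or infinite endpoints. (Computable endpoints reduce to this case by an affine change of variables.) A function on a box is *computable* if a program approximates its values at rational points to any accuracy and supplies a modulus of uniform continuity on each bounded sub-box. This is the Type 2 notion used in [5, 10].

We use the standard fact that sums, products, compositions, and finite minima and maxima of computable functions are computable, with programs obtained effectively [7]. Arguments ranging over a finite set are treated one value at a time.

**Definition 1.** A *hybrid system* consists of:

- a finite set of modes, a state space $\mathbb R^m$, and a rational time bound $T>0$;
- a parameter space $\Lambda=D\times R\times Z$, where $D$ is a finite set (discrete random parameters), $R\subseteq\mathbb R^l$ is a possibly unbounded box (continuous random parameters), and $Z$ is a nonempty bounded box (nondeterministic parameters);
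- a probability measure $P$ on $D\times R$ with a computable density $f(d,r)$;
- an initial mode and a computable initial state $x_0(\lambda)$;
- for each mode $q$, a computable flow $\Phi_q(\lambda,x,t)$, $t\in[0,T]$, given for instance explicitly or by a computable Lipschitz ODE;
- for each mode, a finite list of *clauses*.

A clause is a conjunction of one or more inequalities $u\ge0$ or $u>0$ and at most one equation $e=0$. The left-hand sides are computable functions of $\lambda$, the current state, and the time spent in the mode. Each clause is either an *unsafe clause* or a *jump clause*. A jump clause has a target mode and a computable reset map.

Boolean combinations of constraints are brought to this form as follows. Pass to disjunctive normal form, write each surplus equation as two inequalities, and add $1\ge0$ where there is no inequality. The bounds on the state imposed in [10] become further inequalities. Functions given only within those bounds are extended by first projecting onto the bounding box. Sets of initial states and implicitly given resets are discussed at the end of Section 4.1.

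If a kind of parameter is absent, the corresponding factor of $\Lambda$ is a point.

**Definition 2.** Fix $k\in\mathbb N$. A *path* is a sequence $c_0,\dots,c_k$ of $k$ jump clauses followed by an unsafe clause. The first clause belongs to the initial mode, and each later clause belongs to the target mode of its predecessor.

A *run* with parameter $\lambda$ is a path together with durations $t_0,\dots,t_k\in[0,T]$ such that each $c_i$ holds after flowing from $x_i$ for time $t_i$. Here $x_0=x_0(\lambda)$, and $x_{i+1}$ is obtained by applying the reset of $c_i$ at the end of that flow.

Let $B$ be the set of parameters that have a run. The *$k$-step reachability probabilities* are
$$p(z)=P_z(B)\quad(z\in Z),\qquad\text{where}\quad P_z(A)=P\{(d,r):(d,r,z)\in A\}.$$

We drop the subscript $z$ when $Z$ is a point. We assume that a path exists, since otherwise all probabilities are zero. For each path, the tuples $(\lambda,t_0,\dots,t_k)$ that give runs form the intersection of an open and a closed set. This set is $\sigma$-compact, and so is its projection to $\Lambda$. Hence $B$ is Borel.

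In these terms, the statement under study is the following.

**Claim** ([10, Theorem 12]). *From a system, $k$, and a rational $\epsilon\in(0,1]$, one can compute an interval containing every $p(z)$. Its length is at most $\epsilon$ if there are no nondeterministic parameters.*

We read $\epsilon$ as an input, as it is in the algorithms of [10]. If the algorithm could be chosen after both the system and $\epsilon$, the Claim would be trivial, since some program prints a suitable rational interval. Also, its first sentence alone is satisfied by $[0,1]$. The substance lies in the second sentence, and that sentence fails.

**Proposition 1.** *There is a system with one mode, one initial state, a Lipschitz ODE, and a single parameter, uniform on $[0,1]$, whose $0$-step reachability probability is not a computable real. If the range of the parameter is part of the input, no algorithm satisfies the Claim even for $\epsilon=1/2$.*

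(All proofs are in Appendix A.) The example has no discrete parameters, so it also refutes [10, Proposition 11].

The argument in [10] asserts that every undecided interval has a subinterval that can be decided, and infers that the undecided mass tends to zero. The assertion fails when a whole interval of parameters only touches the unsafe region. The inference fails too, since a decreasing mass can have a positive limit. The next definition isolates the difficulty.

**Definition 3.** For $\delta\ge0$, a *$\delta$-run* is defined like a run, with every inequality replaced by $u\ge-\delta$ and every equation by $|e|\le\delta$. Flows and resets remain exact. Let $B^\delta$ be the set of parameters that have a $\delta$-run.

A run is *crossing* if:

- all its inequalities hold with $u>0$; and
- whenever $c_i$ has an equation, its left-hand side, evaluated along the flow from $x_i$, takes both signs in every neighbourhood of $t_i$ in $[0,T]$.

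Let $B^\times$ be the set of parameters that have a crossing run. The system is *regular* (for the given $k$) if $B^0\setminus B^\times$ is $P_z$-null for every $z\in Z$.

Clearly $B^\times\subseteq B\subseteq B^0\subseteq B^\delta$, and $B=B^0$ if no inequality is strict.

## 3 Validated Integration

The only numerical tool we need is evaluation on a fine grid.

**Lemma 1.** *If $F(x,y)$ is computable and $y$ ranges over a nonempty bounded box $Y$, then $\max_{y\in Y}F$, $\min_{y\in Y}F$ and $\int_YF\,dy$ are computable functions of $x$. Their programs are obtained effectively from $F$ and $Y$.*

Let $\chi(s)=\min\{1,\max\{0,s\}\}$ and $R_n=R\cap[-n,n]^l$. For a computable $g:\Lambda\to\mathbb R$ and $n\ge1$, put
$$\ell_n(g)=\min_{z\in Z}\ \sum_{d\in D}\int_{R_n}\chi\big(n\,g(d,r,z)\big)\,f(d,r)\,dr. \tag{1}$$
If $l=0$, integration means evaluation at the single point of $R$.

**Proposition 2.** *The number $\ell_n(g)$ can be computed to any accuracy from $n$, $g$, $f$ and $\Lambda$. As $n\to\infty$, it increases to $\min_{z\in Z}P_z(g>0)$, and this minimum is attained.*

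Formula (1) handles discrete parameters, several continuous parameters, unbounded supports and nondeterminism together. It needs neither independence nor derivatives of the density.

## 4 Computing the Reachability Probability

### 4.1 Replacing the indicator function

The indicator function of $B$ is usually discontinuous, so we work with a continuous substitute.

**Definition 4.** A *margin* of a set $A\subseteq\Lambda$ is a computable function $g:\Lambda\to\mathbb R$ with
$$\{g>0\}\subseteq A\subseteq\{g\ge0\}.$$

A margin is useful when its zero set is small. The usual translation of an equation $e=0$ is $-|e|$, which is never positive and so can never certify reachability. We measure instead how clearly $e$ changes sign.

**Lemma 2.** *Let $e,H:[0,T]\to\mathbb R$ be continuous, and put*
$$M(e,H)=\max_{s,s'\in[0,T]}\ \min\Big\{-e(s),\ e(s'),\ \min_{\theta\in[0,1]}H\big(s+\theta(s'-s)\big)\Big\}. \tag{2}$$

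1. *For $\delta\ge0$, we have $M(e,H)\ge-\delta$ if and only if some $t$ satisfies $|e(t)|\le\delta$ and $H(t)\ge-\delta$.*
2. *If $M(e,H)>0$, then some $t$ satisfies $e(t)=0$ and $H(t)>0$.*
3. *If $H(t)>0$ and $e$ takes both signs in every neighbourhood of $t$, then $M(e,H)>0$.*

We apply (2) backwards along a path $c_0,\dots,c_k$. Suppose the mode of $c_i$ is entered in state $x$ and its flow is followed for time $t$. At that moment, let:

- $h_i(\lambda,x,t)$ be the least left-hand side of the inequalities of $c_i$;
- $e_i(\lambda,x,t)$ be the left-hand side of its equation, if it has one;
- $\rho_i(\lambda,x,t)$ be the state produced by its reset, if $i<k$.

For $i=k,k-1,\dots,0$, define
$$H_i(\lambda,x,t)=\begin{cases}h_k(\lambda,x,t)&\text{if } i=k,\\ \min\{h_i(\lambda,x,t),\ G_{i+1}(\lambda,\rho_i(\lambda,x,t))\}&\text{if } i<k,\end{cases}$$
$$G_i(\lambda,x)=\begin{cases}M\big(e_i(\lambda,x,\cdot),\,H_i(\lambda,x,\cdot)\big)&\text{if } c_i \text{ has an equation},\\ \max_{t\in[0,T]}H_i(\lambda,x,t)&\text{otherwise}.\end{cases}$$
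Finally, take the maximum over the finitely many paths:
$$g(\lambda)=\max_{\text{paths}}\ G_0(\lambda,x_0(\lambda)). \tag{3}$$

**Proposition 3.** *The function (3) is computable, effectively from the system and $k$. It satisfies*
$$B^\times\subseteq\{g>0\}\subseteq B\qquad\text{and}\qquad B^\delta=\{g\ge-\delta\}\quad\text{for all }\delta\ge0.$$
*In particular, $g$ is a margin of $B$, and $\{g=0\}\subseteq B^0\setminus B^\times$.*

*Remark.* The predicates of [10] can also describe a set of initial states, or give a reset implicitly. A margin still exists whenever $B$ is defined by a bounded existential formula over computable functions, as the solver in [10] requires. Write the formula without negations, using atoms $u\ge0$ and $u>0$. Following [5], replace each atom by $u$, each $\wedge$ by $\min$, and each $\vee$ or $\exists$ by $\max$. Lemma 1 and induction on the formula show that the result is a margin. Proposition 4 below therefore covers these descriptions too, although this margin may have a large zero set.

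### 4.2 Main algorithm

We apply Proposition 2 to $g$ for the lower bound and to $-g$ for the upper bound.

> **Algorithm 1: Probability enclosure from a margin**
>
> **Input:** a margin $g$ on $\Lambda$, the density $f$, and a rational $\epsilon\in(0,1]$.
>
> **For** $n=1,2,\dots$:
>
> 1. Compute a rational $a_n$ with $\ell_n(g)-\frac1n\le a_n\le\ell_n(g)$.
> 2. Compute a rational $b_n$ with $1-\ell_n(-g)\le b_n\le1-\ell_n(-g)+\frac1n$.
> 3. If $b_n-a_n\le\epsilon$, **return** $[a_n,b_n]$.
> 4. If there are nondeterministic parameters and $n\ge1/\epsilon$, **return** $[a_n,b_n]$.

Step 4 is only a cut-off, like the box-size test in [10], and it carries no guarantee on the length. Limits of $a_n$ and $b_n$ refer to steps 1 and 2 performed for all $n$.

**Proposition 4.** *Let $g$ be a margin of a Borel set $A\subseteq\Lambda$. Then every $[a_n,b_n]$ contains $P_z(A)$ for all $z\in Z$, and*
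$$a_n\to\min_{z\in Z}P_z(g>0),\qquad b_n\to\max_{z\in Z}P_z(g\ge0).$$
*If there are no nondeterministic parameters and $P(g=0)<\epsilon$, then Algorithm 1 stops with an interval of length at most $\epsilon$.*

This gives the corrected form of the Claim.

**Theorem 1.** *Given a system as in Definition 1, $k\in\mathbb N$, and a rational $\epsilon\in(0,1]$, run Algorithm 1 on the margin (3).*

1. *Every interval $[a_n,b_n]$ contains all the $k$-step reachability probabilities. If there are nondeterministic parameters, the algorithm always stops.*
2. *If the system is regular, then $a_n\to\min_zp(z)$ and $b_n\to\max_zp(z)$.*
3. *If the system is regular and has no nondeterministic parameters, the algorithm stops with an interval of length at most $\epsilon$. In place of regularity, it suffices here that $P(g=0)<\epsilon$.*

The algorithm never has to test regularity, since any interval it returns is correct. For the relaxed problem, the hypothesis can be dropped.

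**Theorem 2.** *There is an algorithm that always stops and does the following. Given a system as in Definition 1 without nondeterministic parameters, $k\in\mathbb N$, and rationals $\epsilon\in(0,1]$ and $\delta>0$, it returns a rational $\eta\in(0,\delta]$ and an interval of length at most $\epsilon$ containing $P(B^\eta)$.*

The enclosed number satisfies $P(B)\le P(B^\eta)\le P(B^\delta)$. It need not be close to $P(B)$.

Finally, we show that the quantity $P(g=0)$ is not peculiar to our method. Call an algorithm *numerical* if it accesses the left-hand sides of the inequalities only through moduli of continuity and approximate evaluations. An evaluation returns some rational whose error is strictly below the requested tolerance. Call the algorithm *sound* if, for every system and all admissible answers, any interval it returns contains the reachability probabilities.

**Proposition 5.** *Consider a system with no equations in its clauses and no nondeterministic parameters, and let $g$ be its margin (3). Any interval returned for it by a sound numerical algorithm contains $[P(g>0),\,P(g\ge0)]$, and so has length at least $P(g=0)$.*

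## 5 Example

A ball is released at rest from a height $r$, uniform on $[1,9]$. Its height and velocity obey $\dot y=v$ and $\dot v=-2$, with $T=4$. The jump has guard $y=0$ and reset $v:=-v/2$. The unsafe region is $y\ge1$, and $k=1$.

Before the jump we have $y=r-t^2$. This vanishes only at $t_0=\sqrt r\in[1,3]$, where it changes sign. After the jump we have $y=\sqrt r\,t-t^2$, with maximum $r/4$ at $t_1=\sqrt r/2$. Hence
$$B=B^0=[4,9],\qquad B^\times=(4,9].$$
The system is regular, and Theorem 1 encloses $P(B)=5/8$ to any precision.

Had we translated the guard by $-|y|$, the margin would vanish on all of $[4,9]$, and the lower bounds would never exceed $0$. This is the reason for using (2).

## 6 Conclusions and Future Work

The precision claim of [10, Theorem 12] is false in general. For systems with computable data and no nondeterministic parameters, it holds under regularity. It also holds without regularity after an arbitrarily small relaxation chosen by the algorithm. Both results follow from one margin function and one monotone limit.

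Algorithm 1 is designed for ease of proof, and we make no claim about its efficiency. It would be useful to find checkable conditions for regularity that also give a rate of convergence, and to determine whether Proposition 5 extends to clauses with equations.

## Appendix

### A Proofs

**Proof (Proposition 1).** For $j\ge1$, let $\tau_j\in\mathbb N\cup\{\infty\}$ be the running time of the $j$-th Turing machine on empty input. The set $K=\{j:\tau_j<\infty\}$ is undecidable. Put $I_j=[2^{-j},2^{1-j}]$ and
$$w(r)=\sum_{j\in K}2^{-\tau_j}\max\big\{0,\ \min\{r-2^{-j},\ 2^{1-j}-r\}\big\}.$$
The $j$-th term is positive exactly on the interior of $I_j$, so at most one term is nonzero at any point.

Keep only the terms with $j\le N$ and $\tau_j\le N$. The result is a piecewise linear, $1$-Lipschitz function with rational data. It can be computed from $N$, and it differs from $w$ by at most $2^{-N}$. Thus $w$ is computable and $1$-Lipschitz, and $0\le w\le1/4$.

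Consider the system
$$\dot x=1-w(r),\qquad x(0)=0,\qquad T=1,$$
with unsafe region $x\ge1$. Its solution $x(t)=t(1-w(r))$ stays in $[0,1]$, so a state bound such as $|x|\le2$ has no effect. It reaches the unsafe region exactly when $w(r)=0$.

If $r$ is uniform on $[0,1]$, then $1-P(B)=\sum_{j\in K}2^{-j}$. This number is irrational, because the undecidable set $K$ is not eventually periodic. For any $j$, a sufficiently short enclosure of it therefore contains no multiple of $2^{-j}$, and so determines its $j$-th binary digit. Computing arbitrarily short enclosures would thus decide $K$.

If $r$ is uniform on $I_j$, then $P(B)=0$ for $j\in K$ and $P(B)=1$ otherwise. An enclosure of length at most $1/2$ would again decide $K$. ∎

**Proof (Lemma 1).** On a bounded box of values of $x$, a modulus of continuity for $F$ is also one for its maximum, minimum and mean over $Y$.

Given a rational $x$ and a tolerance $\gamma$, use the modulus to cut $Y$ into congruent cells on each of which $F(x,\cdot)$ varies by at most $\gamma$. Evaluate $F(x,\cdot)$ within $\gamma$ at one corner of each cell. The largest, smallest and average of these values are within $2\gamma$ of the maximum, minimum and mean. The integral is the mean times the volume of $Y$. ∎

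**Proof (Proposition 2).** Let $L_n(z)$ be the sum in (1), which is $0$ if $R_n$ is empty. By Lemma 1, $L_n$ is computable, hence continuous, and its minimum $\ell_n(g)$ can be computed.

The functions $\mathbf 1_{R_n}\,\chi(ng)$ increase pointwise to the indicator of $\{g>0\}$. By monotone convergence, $L_n(z)$ increases to $P_z(g>0)$ for every $z$. Hence $\ell_n(g)$ increases to a limit $c$ with $c\le P_z(g>0)$ for all $z$.

The sets $\{z\in Z:L_n(z)\le c\}$ are nonempty, compact and nested, so they have a common point $z^*$. There $P_{z^*}(g>0)=\lim_nL_n(z^*)\le c$. Thus $c$ is the minimum, attained at $z^*$. ∎

**Proof (Lemma 2).** Let $s,s'$ attain the maximum in (2), and let $J$ be the closed interval between them.

1. Suppose $M(e,H)\ge-\delta$. Then $e(s)\le\delta$, $e(s')\ge-\delta$, and $H\ge-\delta$ on $J$. If $e(s)\ge-\delta$, take $t=s$. Otherwise the intermediate value theorem gives $t\in J$ with $e(t)=-\delta$. For the converse, evaluate the minimum in (2) at the pair $(t,t)$.
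2. Here $e(s)<0<e(s')$ and $H>0$ on $J$. The intermediate value theorem gives a zero of $e$ in $J$.
3. By continuity, $H>0$ on an interval that is a neighbourhood of $t$ in $[0,T]$. This interval contains a point where $e<0$ and a point where $e>0$. At that pair, all three entries of the minimum in (2) are positive. ∎

**Proof (Proposition 3).** The function $g$ is built from the data by finitely many arithmetic operations, compositions, and extrema over finite sets or bounded boxes. It is computable by Lemma 1.

Fix a path and $\lambda$. A *run from $(i,x)$* is a choice of $t_i,\dots,t_k$ that satisfies $c_i,\dots,c_k$ when started at $x_i=x$. Define $\delta$-runs and crossing runs from $(i,x)$ in the same way. We show, by descending induction on $i$, that for all $x$:

- (a) $G_i(\lambda,x)\ge-\delta$ if and only if there is a $\delta$-run from $(i,x)$;
- (b) if $G_i(\lambda,x)>0$, there is a run from $(i,x)$;
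- (c) if there is a crossing run from $(i,x)$, then $G_i(\lambda,x)>0$.

Write $H(t)=H_i(\lambda,x,t)$ and $x'=\rho_i(\lambda,x,t)$. The definition of $H_i$ and the induction hypothesis give the following three facts. For $i=k$, the conditions on $(i+1,x')$ are omitted and no hypothesis is needed.

- $H(t)\ge-\delta$ if and only if the relaxed inequalities of $c_i$ hold at $t$ and there is a $\delta$-run from $(i+1,x')$.
- If $H(t)>0$, the inequalities of $c_i$ hold at $t$ and there is a run from $(i+1,x')$.
- If the inequalities of $c_i$ hold strictly at $t$ and there is a crossing run from $(i+1,x')$, then $H(t)>0$.

If $c_i$ has no equation, then $G_i(\lambda,x)=\max_tH(t)$, and (a)–(c) follow at once. If it has one, they follow from these facts and parts 1–3 of Lemma 2, respectively.

Taking $i=0$, $x=x_0(\lambda)$ and the maximum over paths gives the displayed relations. The last sentence of the proposition follows because $B\subseteq B^0=\{g\ge0\}$. ∎

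**Proof (Proposition 4).** By Proposition 2 and Definition 4, for every $z$,
$$a_n\le\ell_n(g)\le P_z(g>0)\le P_z(A)\le1-P_z(-g>0)\le1-\ell_n(-g)\le b_n.$$
The two limits follow from Proposition 2 applied to $g$ and to $-g$. If $Z$ is a point, they give $b_n-a_n\to P(g=0)$. When this limit is less than $\epsilon$, the test in step 3 eventually succeeds. ∎

**Proof (Theorem 1).** By Proposition 3, $g$ is a margin of $B$. Part 1 follows from Proposition 4 and step 4 of the algorithm.

If the system is regular, Proposition 3 gives $P_z(g=0)=0$ for every $z$. Hence $P_z(g>0)=p(z)=P_z(g\ge0)$. Parts 2 and 3 now follow from Proposition 4. ∎

**Proof (Theorem 2).** Let $g$ be the function (3). Choose an integer $N>1/\epsilon$ and put $\eta_j=j\delta/N$ for $j=1,\dots,N$. By Proposition 3, $g+\eta_j$ is a margin of the closed set $B^{\eta_j}$.

The $N$ events $\{g+\eta_j=0\}$ are disjoint, so one of them has probability at most $1/N<\epsilon$. Run Algorithm 1 on all $N$ margins in parallel. By Proposition 4, at least one copy stops. Return the $\eta_j$ and the interval of the first copy that does. That interval contains $P(B^{\eta_j})$ by Proposition 4, and its length is at most $\epsilon$ because it was returned in step 3. ∎

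**Proof (Proposition 5).** Before returning, the algorithm makes finitely many evaluations, each with error strictly below its tolerance. For a small enough rational $\eta>0$, the same answers and moduli remain admissible if $\eta$ is added to every left-hand side. They also remain admissible if $\eta$ is subtracted from every left-hand side. Let $B_+$ and $B_-$ be the sets of parameters with a run in these two systems. By soundness, the returned interval contains both $P(B_+)$ and $P(B_-)$.

Every $0$-run of the original system is a run of the first system. Every run of the second system is a crossing run of the original, since there are no equations. Proposition 3 therefore gives
$$P(B_-)\le P(g>0)\le P(g\ge0)\le P(B_+),$$
and the result follows. ∎
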